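# Hierarchical Unimodal Bandits: Minimax Regret and the Price of Unknown Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits with $C$ clusters of $B$ arms each. Within a cluster the means are unimodal, and adjacent means differ by at least $D_L$ and at most $D_H$. Writing $\kappa=D_H/D_L$, Zhao, Zhang and Li (2022) gave the regret bound $O(\kappa\sqrt{CT\log T})$. First, we show that for $C\ge2$ the minimax regret over instances with ratio $\kappa$ is
$$\Theta\Big(\min\big\{T,\ \sqrt{BCT},\ \kappa^{1/3}\sqrt{CT}\big\}\Big),$$
with no logarithmic factor. When $BD_L\le 1/4$, we also determine the rate for each fixed pair $(D_L,D_H)$. Second, we determine the cost of not knowing the slopes. Without either parameter, our algorithm has regret $O(\kappa^{2/3}\sqrt{CT})$. The exponent $2/3$ is optimal among policies that have regret $O(\sqrt{CT})$ when $\kappa=1$. More generally, every policy is dominated, up to a universal constant and for all $\kappa$ at once, by some tuning of our algorithm. The upper bounds need an assumption only on the cluster that contains the best arm.

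## 1. Introduction

### 1.1 Motivation

Many decisions combine a discrete option with an ordered setting, such as a frequency channel and a beam direction. Zhao et al. (2022) modeled them as bandits with unimodal clusters. Their algorithm HUUCB takes $D_L$ and $D_H$ as inputs, and their main theorem bounds its regret by $O(\kappa\sqrt{CT\log T})$.

This bound does not involve the number of arms, but $\kappa$ is large whenever a cluster has both a steep part and a nearly flat part. Once $\kappa\ge\sqrt B$, the bound is no better than what one gets by ignoring the structure. We ask how the regret really depends on $\kappa$, and how much the learner gains by knowing it. Appendix A gives an example that suggests the answer.

### 1.2 Related work

#### 1.2.1 Hierarchical bandit

Pandey et al. (2007) introduced policies that pick a cluster and then an arm. Zhao et al. (2022) is the closest work to ours. It has the same model, but gives no lower bound and needs both slopes. Zhao et al. (2026) study Thompson sampling with Gaussian priors for hierarchical unimodal problems.

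Choosing a cluster can be viewed as choosing among base algorithms, and our selection rule is a form of regret balancing (Abbasi-Yadkori et al., 2020). Its bonus is inversely proportional to the number of pulls, as in Simchi-Levi et al. (2022). Trade-offs between worst-case guarantees were proved by Lattimore (2015) for unstructured bandits, and by Locatelli and Carpentier (2018) and Hadiji (2019) for unknown smoothness. We use the same type of change of measure, but our alternatives must keep a slope that points toward the peak. From Hadiji (2019) we also borrow the idea of favoring fine grids early and coarse grids late.

#### 1.2.2 Unimodal bandit

Yu and Mannor (2011) analyzed interval elimination for a single unimodal function. Combes and Proutiere (2014a) obtained asymptotically optimal regret on each fixed instance, and Réveillard and Combes (2025) studied multimodal means. Those asymptotic results do not determine the worst case at a given horizon. Combes and Proutiere (2014b) trim an interval without knowing the slopes. Their $\sqrt{T\log T}$ bound is linear in the analogue of $\kappa$.

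One can also treat our problem as a Lipschitz bandit (Kleinberg et al., 2008; Potfer and Perchet, 2026). The $\epsilon$-optimal arms are covered by $O(C\kappa)$ intervals of length $\epsilon/D_H$. With $D_H$ known, the zooming analysis therefore gives $O(\sqrt{\kappa CT\log T})$. MOSS (Audibert and Bubeck, 2009) gives $O(\sqrt{BCT})$ without any structure. These are the best worst-case bounds that we know how to obtain from earlier work.

Our single-cluster routine calls median elimination (Even-Dar et al., 2006). To avoid logarithms, we let late stages fail with constant probability, and we charge each failure to the last valid interval. Carpentier et al. (2026) use this device for simple regret in one-dimensional convex optimization.

### 1.3 Main Contributions

1. We give an algorithm with regret $O(\min\{\kappa^{1/3},\sqrt B\}\sqrt{CT})$ (Theorem 1). Compared with both HUUCB and zooming, it lowers the power of $\kappa$ and removes the logarithm.
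2. We prove matching lower bounds for $C\ge2$, both for a fixed pair $(D_L,D_H)$ and for a fixed ratio (Theorem 2 and Corollary 1).
3. When $\kappa$ is unknown, we determine all achievable worst-case guarantees up to constants (Theorem 3 and Corollary 1). Adaptation costs a power of $\kappa$ when $C\ge2$. For $C=1$, regret $O(\kappa^{1/3}\log^2(2\kappa)\sqrt T)$ is possible with no knowledge of the slopes (Theorem 4).

## 2. Hierarchical Unimodal Bandits: Problem Setup

The arms are pairs $(i,j)$ with $1\le i\le C$ and $1\le j\le B$. Each pull of $(i,j)$ returns an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_{i,j}$. Let $\mu^*$ be the largest mean. The horizon $T\ge C$ is known. A possibly randomized policy that pulls $(i_t,j_t)$ at time $t$ has regret
$$R(T)=\sum_{t=1}^T(\mu^*-\mu_{i_t,j_t}).$$

Fix $0<D_L\le D_H$. The following condition on a cluster $i$ is that of Zhao et al. (2022).

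**Assumption 1.** There is a peak $j^*$ such that $\mu_{i,j+1}-\mu_{i,j}\in[D_L,D_H]$ for $j<j^*$, and $\mu_{i,j}-\mu_{i,j+1}\in[D_L,D_H]$ for $j^*\le j<B$.

Let $\mathcal E(D_L,D_H)$ be the set of instances in which every cluster satisfies Assumption 1, and let $\mathcal E_\kappa=\bigcup_{D>0}\mathcal E(D,\kappa D)$.

Our bounds involve an *effective number of arms* per cluster. For real $n>0$, define
$$\ell(n)=\min\Big\{B,\frac1{D_L\sqrt n}\Big\},\qquad K(n)=\max\Big\{1,\ \min\big\{\ell(n),\ (\ell(n)D_H\sqrt n)^{2/3}\big\}\Big\}.\tag{1}$$
Since $\ell(n)D_H\sqrt n\le\kappa$, we have
$$1\le K(n)\le K_\kappa:=\min\{B,\kappa^{2/3}\}.$$

Put $\Phi(n)=\sqrt{nK(n)}$. The function $K$ is formed by maxima and minima of power functions with exponents $0$, $-1/2$ and $1/3$. Hence
$$\lambda^{1/4}\Phi(n)\le\Phi(\lambda n)\le\lambda^{2/3}\Phi(n)\qquad\text{for }\lambda\ge1.\tag{2}$$
In particular, for each $b>0$ there is a unique $n_b>0$ with $\Phi(n_b)=b$.

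Throughout, $c$ denotes a positive universal constant that may change between occurrences. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are also universal. We write $y_+=\max\{y,0\}$.

## 3. Budgeted Hierarchical Trimming Algorithm

Each cluster runs its own copy of a single-cluster routine, Algorithm 2 in Appendix B. That routine shrinks an interval around the peak. A coarse grid uses the minimum slope to shorten the interval. Finer grids, sampled less accurately, detect a steep and narrow peak.

The upper level credits every cluster with an extra reward $b$, called the budget. It then follows the highest average.

**Algorithm 1: Budgeted Hierarchical Trimming**

1. **Input:** $b>0$.
2. For each cluster $i$, start a copy $\mathcal A_i$ of Algorithm 2 with parameter $b$. Set $S_i=M_i=0$.
3. **For** $t=1,\dots,T$:
   - Choose $i_t\in\arg\max_i (S_i+b)/M_i$, where the index is $+\infty$ if $M_i=0$.
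   - Let $\mathcal A_{i_t}$ make its next pull. Add the reward to $S_{i_t}$, and add one to $M_{i_t}$.

**Theorem 1.** *Suppose that some cluster containing an optimal arm satisfies Assumption 1. The other clusters may be arbitrary. For every $b>0$, Algorithm 1 satisfies*
$$E[R(T)]\le C(b+1)+c\,\frac{T\,K(n_b)}{b}.\tag{3}$$
*In particular:*

*(a) With $b=\Phi(T/C)$, the expected regret is $O\big(\sqrt{CT\,K(T/C)}\big)$.*

*(b) With $b=A\sqrt{T/C}$ for any $A\ge1$, the expected regret is $O\big((A+K_\kappa/A)\sqrt{CT}\big)$.*

**Outline of the proof for Theorem 1.**

(1) After about $n$ pulls, the coarse grid leaves an interval of $O(1+\ell(n))$ arms. A grid of about $K(n)$ points on that interval balances estimation error against discretization error.

(2) Algorithm 2 tries all grid sizes and favors those near $b^2/n$. This is the right size at $n=n_b$. The loss at other times is small enough to sum geometrically. As a result, the largest amount $Z$ by which the optimal cluster's index ever falls below $\mu^*$ has mean $O(K(n_b)/b)$.

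(3) A cluster is selected only when its index is at least $\mu^*-Z$. It therefore loses at most $b+1$ in total, plus $Z$ per pull.

The full proof is in Appendices C.1 and C.2.

**Remark.** The table compares the guarantees, omitting constants.

| Method | Slope information used | Regret divided by $\sqrt{CT}$ |
|---|---|---|
| HUUCB | $D_L,D_H$ | $\kappa\sqrt{\log T}$ |
| Zooming | $D_H$ | $\sqrt{\kappa\log T}$ |
| MOSS | none | $\sqrt B$ |
| Theorem 1(b), $A=\sqrt{K_\kappa}$ | $\kappa$ | $\min\{\kappa^{1/3},\sqrt B\}$ |
| Theorem 1(b), $A=1$ | none | $\min\{\kappa^{2/3},B\}$ |

For example, let $C=2$ and $B=\kappa=\sqrt T$. The HUUCB bound is then vacuous, and the better of the zooming and MOSS bounds is of order $T^{3/4}$. Theorem 1 gives $O(T^{2/3})$.

## 4. Lower Bounds

We now show that both parts of Theorem 1 are optimal.

**Theorem 2.** *Let $C\ge2$ and $BD_L\le1/4$. Every policy, even one that knows $D_L$ and $D_H$, satisfies*
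$$\sup_{\mathcal E(D_L,D_H)}E[R(T)]\ge c\min\Big\{T,\sqrt{CT\,K(T/C)}\Big\}.$$

Means in $[0,1]$ already force $(B-1)D_L\le2$. The condition $BD_L\le1/4$ leaves room to perturb them. The next two results do not need it. For a policy $\pi$, let $\mathcal R_\kappa(\pi)=\sup_{\mathcal E_\kappa}E[R(T)]$.

**Theorem 3.** *Let $C\ge2$. For every policy $\pi$ and every $\kappa\ge1$,*
$$\mathcal R_\kappa(\pi)\ge c\min\Big\{T,\ \frac{CT\,K_\kappa}{\mathcal R_1(\pi)}\Big\}.$$

**Corollary 1.** *Let $C\ge2$.*

*(a) $\inf_\pi\mathcal R_\kappa(\pi)=\Theta\big(\min\{T,\sqrt{CTK_\kappa}\}\big)$.*

*(b) For every policy $\pi$ there is a budget $b$ such that Algorithm 1 with this budget, denoted $\pi_b$, satisfies $\mathcal R_\kappa(\pi_b)\le c\,\mathcal R_\kappa(\pi)$ for all $\kappa\ge1$.*

**Outline of the proofs.** We start from an instance in which all slopes equal $D_L$ and one cluster is slightly better than the rest. We then hide a narrow peak in a rarely sampled part of another cluster. The slope of that cluster must now point toward the new peak, but the change is too small to detect. The details are in Appendix C.3.

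## 5. Conclusion

In the worst case, a unimodal cluster with slope ratio $\kappa$ is as hard as $\min\{B,\kappa^{2/3}\}$ unstructured arms. When $\kappa$ is unknown, a single budget parameter traces out all optimal trade-offs. We have not optimized the constants or evaluated the algorithm empirically. Our results do not decide whether the logarithmic factor in the adaptive single-cluster bound is necessary.

## Appendix A. Unimodal Example

This example is only for intuition, and the proofs do not use it.

Think of a beam pattern with a narrow main lobe on a nearly flat floor. Suppose that the best beam is one of $m$ consecutive beams and stands a height $h$ above its neighbors. With $n$ pulls, testing the beams one by one does not reliably find it if $h\approx\sqrt{m/n}$. Following the slope of the floor does not help if $mD_L\approx1/\sqrt n$.

Taking $D_H\approx h$ gives $\kappa\approx m^{3/2}$. The regret is then about $nh\approx\kappa^{1/3}\sqrt n$.

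## Appendix B. Algorithm for the Single-Cluster Setting

Here and in Appendix C.1 we drop the cluster index. We write $\nu=\mu_{j^*}$ and call $\nu-\mu_j$ the *gap* of arm $j$. An interval $I$ is a nonempty set of consecutive arms, and $|I|$ is its cardinality. We use the following published result.

**Median elimination** (Even-Dar et al., 2006). *Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Given at most $m$ arms with rewards in $[0,1]$, median elimination always stops within $c\,m\epsilon^{-2}\log(1/\delta)$ pulls and returns one of them. With probability at least $1-\delta$, the mean of the returned arm is within $\epsilon$ of the largest of their means.*

For integers $s,r\ge1$, define
$$x_{s,r}=\frac{2^{s+r/2}}b,\qquad \Lambda_{s,r}=\min\Big\{r^2,\ \max\{x_{s,r},1/x_{s,r}\}^{1/4}\Big\},\qquad \epsilon_{s,r}=\Lambda_{s,r}\,2^{r/2-s}.$$
Then $\Lambda_{s,r}\ge1$, and for every $s$,
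$$\sum_{r\ge1}\frac1{\Lambda_{s,r}}\le\frac{\pi^2}6+\frac2{1-2^{-1/8}}<26.\tag{4}$$

**Algorithm 2: Multiscale Trimming**

1. **Input:** $b>0$.
2. **For** epoch $k=1,2,\dots$, reset $I=\{1,\dots,B\}$. Then, **for** stage $s=1,\dots,k$:
   - Set $\delta_{k,s}=2^{-13(k-s+1)}$.
   - Set $I\leftarrow\mathrm{Trim}(I,16,2^{-s},\delta_{k,s})$.
   - For each $r\ge1$ with $\epsilon_{s,r}\le1$, in increasing order, set $I\leftarrow\mathrm{Trim}(I,2^r,\epsilon_{s,r},\delta_{k,s}/\Lambda_{s,r})$.

The last loop is finite, because $\epsilon_{s,r}\le1$ implies $r\le2s$.

**Algorithm 3: $\mathrm{Trim}(I,m,\epsilon,\delta)$**, where $m\ge2$ is a power of two, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$

1. Let $d=\lceil|I|/m\rceil$. Let $g_1<\dots<g_p$ be the arms $\min I,\ \min I+d,\dots$ that lie in $I$, so $p\le m$. Add the sentinels $g_0=\min I-1$ and $g_{p+1}=\max I+1$. They count as *rejected* and are never pulled.
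2. Run median elimination on $g_1,\dots,g_p$ with parameters $(\epsilon,\delta/2)$. Its output $x$ counts as *accepted*.
3. Let $Q=1+2\log_2m$ and $q=\lceil\log(4Q/\delta)/(2\epsilon^2)\rceil$. Compute the average $\hat\mu_x$ of $q$ fresh pulls of $x$. To *test* a grid point $y$, compute the average $\hat\mu_y$ of $q$ fresh pulls. Accept $y$ if $\hat\mu_y\ge\hat\mu_x-2\epsilon$, and reject it otherwise.
4. Bisect the grid indices between $x$ and $g_{p+1}$. Each step tests the middle index and keeps the half with one accepted and one rejected endpoint. This ends with $g_v\ge x$ accepted and $g_{v+1}$ rejected.
5. Bisect in the same way between $g_0$ and $x$. This ends with $g_u\le x$ accepted and $g_{u-1}$ rejected.
6. **Return** $I'=\{g_{u-1}+1,\dots,g_{v+1}-1\}$.

**Theorem 4.** *Run Algorithm 2 with any $b>0$ on a cluster that satisfies Assumption 1. Let $X_1,X_2,\dots$ be its rewards, and let $Y_n=\sum_{t=1}^n(\nu-X_t)$. Then*
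$$E\Big[\sup_{n\ge1}\frac{(Y_n-b)_+}{n}\Big]\le c\,\frac{K(n_b)}b,\tag{5}$$
*and, for every $n\ge1$,*
$$E[Y_n]\le c\sqrt{K_\kappa n}\,\log_2^2(2K_\kappa).\tag{6}$$

## Appendix C. Proofs

### C.1 Proof of Theorem 4

We analyze one call to Trim, then one stage, and then the whole run.

**Lemma 1.** *Trim always returns a subinterval $I'$ of $I$. It pulls only arms of $I$, and it makes at least $q$ and at most $c\,m\epsilon^{-2}\log(1/\delta)$ pulls. If $j^*\in I$, then with probability at least $1-\delta$ all of the following hold:*

*(a) $j^*\in I'$.*

*(b) Every arm of $I'$ has gap at most $5\epsilon+2(d-1)D_H$.*

*(c) $|I'|\le10\epsilon/D_L+3|I|/m+2$.*

**Proof.** By construction, $x\in I'\subseteq I$. Each bisection makes at most $\log_2m$ tests, so steps 3–5 compute at most $Q$ averages. The bound on the number of pulls follows from $Q\log(4Q/\delta)\le c\,m\log(1/\delta)$.

Let $\mu_G$ be the largest mean among $g_1,\dots,g_p$. Conditionally on the past, Hoeffding's inequality shows that each average errs by more than $\epsilon$ with probability at most $\delta/(2Q)$. So with probability at least $1-\delta$, all averages are $\epsilon$-accurate and $\mu_x\ge\mu_G-\epsilon$. We work on this event. A tested point $y$ that is rejected has $\mu_y<\mu_x$. An accepted point $y$ has $\mu_y\ge\mu_x-4\epsilon\ge\mu_G-5\epsilon$.

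(a) Suppose $j^*\ge g_{v+1}$. Then $g_{v+1}$ is not a sentinel, and the means increase from $x$ to $g_{v+1}$. This contradicts the rejection of $g_{v+1}$. The case $j^*\le g_{u-1}$ is symmetric.

(b) Consecutive points of $g_0,\dots,g_{p+1}$ are at most $d$ apart. So $j^*$ is within distance $d-1$ of one of $g_1,\dots,g_p$, which gives $\mu_G\ge\nu-(d-1)D_H$. By unimodality, every arm between $g_u$ and $g_v$ has mean at least $\mu_G-5\epsilon$. Every arm of $I'$ is within distance $d-1$ of such an arm.

(c) The means of $g_u,\dots,g_v$ lie in $[\mu_G-5\epsilon,\mu_G]$. Among these points, those that are at most $j^*$ span a distance of at most $5\epsilon/D_L$. The same holds for those greater than $j^*$. Hence $g_v-g_u\le10\epsilon/D_L+d$, and
$$|I'|\le g_v-g_u+2d-1\le10\epsilon/D_L+3(d-1)+2.$$
Finally, $d-1\le|I|/m$. ∎

Say that a call *fails* if its input contains $j^*$ but one of (a)–(c) is false. By Lemma 1 and (4),
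$$P(\text{some call in stage }s\text{ of epoch }k\text{ fails})\le27\,\delta_{k,s}.\tag{7}$$
Whether or not any call fails, the number of pulls in this stage is at most
$$c\,4^s\Big(\log\frac1{\delta_{k,s}}+\sum_{r\ge1}\Lambda_{s,r}^{-2}\log\frac{\Lambda_{s,r}}{\delta_{k,s}}\Big)\le c\,4^s(k-s+1).\tag{8}$$
Here we used $\log\Lambda_{s,r}\le\Lambda_{s,r}$ and (4).

Define $\psi(y)=\max\{y^{3/4},y^{5/4}\}$ and
$$\Psi(n)=\min\big\{b\,\psi(\Phi(n)/b),\ \ \Phi(n)\log_2^2(2K_\kappa)\big\}.$$
Then $\Psi(n)\ge\Phi(n)\ge\sqrt n$ and $\Psi(n_b)=b$. By (2), each of the two terms satisfies the following growth bounds, and therefore so does their minimum:
$$\lambda^{3/16}\Psi(n)\le\Psi(\lambda n)\le\lambda^{5/6}\Psi(n)\qquad\text{for }\lambda\ge1.\tag{9}$$

Let $H_{k,s}$ be the largest gap in $I$ after stage $s$ of epoch $k$. The value $s=0$ refers to the start of the epoch.

**Lemma 2.** *There is a universal $c_1\ge1$ with the following property. If no call fails in stages $1,\dots,s$ of epoch $k$, then*
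$$H_{k,s}\le h_s:=c_14^{-s}\Psi(4^s).$$

**Proof.** For $s=0$ we have $H_{k,0}\le1\le h_0$.

We first show that, from the end of the first call of stage $s$ until the epoch ends,
$$|I|\le16\cdot2^{-s}/D_L+3.\tag{10}$$
At the start of the epoch, (10) holds with $s=0$ because $B\le2/D_L+1$. If it holds for $s-1$, then Lemma 1(c) bounds the output of the first call of stage $s$ by
$$\frac{10\cdot2^{-s}}{D_L}+\frac3{16}\Big(\frac{32\cdot2^{-s}}{D_L}+3\Big)+2\le\frac{16\cdot2^{-s}}{D_L}+3.$$
Later calls only shrink $I$, so (10) follows by induction.

Now let $s\ge1$, and write $\ell=\ell(4^s)$ and $K=K(4^s)$. Together with $|I|\le B$, (10) gives $|I|\le19\max\{1,\ell\}$. Choose $r$ with $19K\le2^r<38K$. We claim that
$$H_{k,s}\le6\epsilon_{s,r}.\tag{11}$$
This is trivial if $\epsilon_{s,r}>1$. Otherwise stage $s$ makes a call with $m=2^r$, and there are two cases.

- If $\ell\le K$, then $|I|\le2^r$, so this call has $d=1$.
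- If $\ell>K$, then $\ell>1$, and (1) forces $\ell D_H2^s\le K^{3/2}$. Therefore
$$2(d-1)D_H\le\frac{2|I|D_H}{2^r}\le\frac{2\ell D_H}{K}\le2\sqrt K\,2^{-s}\le\epsilon_{s,r}.$$

In both cases, Lemma 1(b) and the nesting of the intervals give (11).

It remains to bound $\epsilon_{s,r}$. By definition,
$$4^s\epsilon_{s,r}=\min\{b\,\psi(x_{s,r}),\ r^2\,b\,x_{s,r}\}.$$
Our choice of $r$ gives $b\,x_{s,r}\le\sqrt{38}\,\Phi(4^s)$ and $r\le6\log_2(2K_\kappa)$. The function $\psi$ is increasing and satisfies $\psi(\lambda y)\le\lambda^{5/4}\psi(y)$ for $\lambda\ge1$. Hence $4^s\epsilon_{s,r}\le c\,\Psi(4^s)$. ∎

Write $\|V\|_6=(E|V|^6)^{1/6}$.

**Lemma 3.** *For $k\ge1$, the variable $W_k=\max_{n\le4^k}(Y_n)_+$ satisfies $\|W_k\|_6\le c\,\Psi(4^k)$.*

**Proof.** Suppose that the first failure of epoch $k$ occurs in stage $u\le s$. The intervals remain nested after a failure. Lemma 2 and the monotonicity of $\Psi$ therefore give
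$$H_{k,s}\le H_{k,u-1}\le h_{u-1}\le4^{s-u+1}h_s.$$
By (7), for $0\le s\le k$,
$$E[H_{k,s}^6]\le h_s^6\Big(1+27\sum_{u=1}^s2^{-13(k-u+1)}\,2^{12(s-u+1)}\Big)\le28\,h_s^6.$$

Let $G_k$ be the sum of the gaps of all pulls in epoch $k$. Every pull in stage $s$ has gap at most $H_{k,s-1}$. By (8), Minkowski's inequality and (9),
$$\|G_k\|_6\le c\sum_{s=1}^k(k-s+1)\Psi(4^{s-1})\le c\,\Psi(4^k)\sum_{a\ge1}a\,4^{-3a/16}\le c\,\Psi(4^k).$$
A second use of (9) gives $\|G_1+\dots+G_k\|_6\le c\,\Psi(4^k)$.

The first call in stage $k$ of epoch $k$ has $q\ge4^k$. So the first $4^k$ pulls all belong to epochs $1,\dots,k$. Let $j_t$ be the $t$-th arm pulled, and let $\xi_n=\sum_{t\le n}(\mu_{j_t}-X_t)$. Then
$$W_k\le G_1+\dots+G_k+\max_{n\le4^k}|\xi_n|.$$
The process $\xi_n$ is a martingale with increments in $[-1,1]$. The maximal Azuma–Hoeffding inequality gives
$$P\Big(\max_{n\le4^k}|\xi_n|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2\cdot4^k}\Big).$$
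Hence this maximum has sixth norm at most $c\,2^k\le c\,\Psi(4^k)$. ∎

**Proof of (6).** Choose $k\ge1$ with $4^{k-1}\le n\le4^k$. Then
$$E[Y_n]\le E[W_k]\le c\,\Psi(4^k)\le c\sqrt{K_\kappa n}\,\log_2^2(2K_\kappa).$$

**Proof of (5).** Grouping $n$ into the same ranges gives
$$\sup_{n\ge1}\frac{(Y_n-b)_+}n\le\sum_{k\ge1}4^{1-k}(W_k-b)_+.$$
Let $\rho_k=4^k/n_b$. For $w\ge0$ we have $(w-b)_+\le\min\{w,\ w^6/b^5\}$. We combine this with Lemma 3, (9) and $\Psi(n_b)=b$.

- If $\rho_k\ge1$, then $E(W_k-b)_+\le c\,\Psi(4^k)\le c\,b\,\rho_k^{5/6}$.
- If $\rho_k<1$, then $E(W_k-b)_+\le c\,\Psi(4^k)^6/b^5\le c\,b\,\rho_k^{9/8}$.

Since $4^{-k}=1/(n_b\rho_k)$,
$$E\Big[\sup_{n\ge1}\frac{(Y_n-b)_+}n\Big]\le\frac{c\,b}{n_b}\Big(\sum_{k:\rho_k\ge1}\rho_k^{-1/6}+\sum_{k:\rho_k<1}\rho_k^{1/8}\Big)\le\frac{c\,b}{n_b}.$$
The last step holds because both sums are geometric, with terms at most one. Finally, $b^2=n_bK(n_b)$, so $b/n_b=K(n_b)/b$. ∎

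### C.2 Proof of Theorem 1

Each copy $\mathcal A_i$ uses only its own observations. We may therefore generate an infinite run of every copy in advance, and let Algorithm 1 reveal these runs one pull at a time. Let $S_i(n)$ be the sum of the first $n$ rewards of copy $i$.

Let $i^*$ be the cluster in the statement of the theorem, and put
$$Z=\sup_{n\ge1}\frac{(n\mu^*-S_{i^*}(n)-b)_+}n.$$
By (5), $E[Z]\le cK(n_b)/b$. The index of $i^*$ is always at least $\mu^*-Z$. Hence the index of the selected cluster is also at least $\mu^*-Z$.

Let $N_i$ be the number of pulls in cluster $i$ up to time $T$. If $N_i\ge2$, then the last selection of $i$ shows that
$$S_i(N_i-1)+b\ge(N_i-1)(\mu^*-Z).$$
Rewards are nonnegative, $\mu^*\le1$ and $Z\ge0$. It follows that
$$N_i\mu^*-S_i(N_i)\le b+1+N_iZ.$$
This inequality is also true when $N_i\le1$. Summing over the clusters gives
$$T\mu^*-\sum_iS_i(N_i)\le C(b+1)+TZ.$$
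The left side has expectation $E[R(T)]$, which proves (3).

In part (a), $n_b=T/C$, so $Cb$ and $TK(n_b)/b$ both equal $\sqrt{CT\,K(T/C)}$. In part (b), use $K(n_b)\le K_\kappa$. In both parts, the remaining term satisfies $C\le\sqrt{CT}$. ∎

### C.3 Proofs of Theorems 2 and 3 and Corollary 1

We use two standard facts (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). Let $P_0$ and $P'$ be the laws of the history of one policy on two instances.

- $\mathrm{KL}(P_0,P')$ is the sum, over all arms, of the expected number of pulls under $P_0$ times the divergence between that arm's two reward distributions.
- Every event $F$ satisfies $P_0(F)+P'(F^c)\ge\frac12\exp(-\mathrm{KL}(P_0,P'))$.

All rewards below are Bernoulli. The divergence between means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(\mu'(1-\mu'))$. For $\mu'\in[1/4,3/4]$, this is at most $\frac{16}3(\mu-\mu')^2$.

Assume $BD_L\le1/4$ and fix a real $n\ge1$. Put $K=K(n)$, $\ell=\ell(n)$ and
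$$\Delta=\tfrac18\min\{1,\sqrt{K/n}\}.$$
The *reference instance* has means
$$\mu_{i,j}=\tfrac12+\Delta\,\mathbf 1\{i=1\}-D_L(j-1).$$
It belongs to $\mathcal E(D_L,D_L)\subseteq\mathcal E(D_L,D_H)$. Write $E_0$ for expectation on this instance. Let $N_{i,j}$ be the number of pulls of arm $(i,j)$, and let $N_i=\sum_jN_{i,j}$.

**Lemma 4.** *If $E_0[N_i]\le2n$ for some $i\ge2$, then $\sup_{\mathcal E(D_L,D_H)}E[R(T)]\ge e^{-27}\,T\Delta/8$.*

**Proof.** We change only cluster $i$. We will construct an instance $\mu'\in\mathcal E(D_L,D_H)$ and a set $J$ of arms in that cluster with the following properties.

1. All means lie in $[1/4,3/4]$, and the best mean is $\frac12+2\Delta$.
2. Every arm outside $J$, in any cluster, has mean at most $\frac12+\Delta$.
3. $\sum_jE_0[N_{i,j}]\,(\mu'_{i,j}-\mu_{i,j})^2\le5$.

*Case $K\le4$.* Let $J$ be the whole cluster, and raise all its means by $2\Delta$. Properties 1 and 2 are immediate. The sum in property 3 is at most $8n\Delta^2\le1/2$.

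*Case $K>4$.* By (1), we have $K\le\ell$ and $K^{3/2}\le\ell D_H\sqrt n\le\kappa$. In particular, $D_L\le D_H/2$.

Let $w=\lceil\ell/(2K)\rceil$. Then $2w-1\le\ell/K+1\le2\ell/K$. The first $\lfloor\ell\rfloor$ arms of the cluster therefore contain at least $\lfloor K/2\rfloor\ge K/4$ disjoint blocks of $2w-1$ consecutive arms. One of these blocks, $J$, satisfies
$$\sum_{j\in J}E_0[N_{i,j}]\le8n/K.$$
Let $z$ be its center, and set
$$\mu'_{i,j}=\tfrac12-D_L|j-z|+\Big(2\Delta-\frac{D_H}2|j-z|\Big)_+.$$

Each step away from $z$ lowers the mean by at least $D_L$ and at most $D_L+D_H/2\le D_H$. So Assumption 1 holds. The last term vanishes outside $J$, because
$$\frac{4\Delta}{D_H}\le\frac{\sqrt K}{2D_H\sqrt n}\le\frac{\ell}{2K}\le w.$$
Properties 1 and 2 follow, using $BD_L\le1/4$ and $2\Delta\le1/4$.

Next, $D_L(z-1)\le D_L\ell\le n^{-1/2}$. Hence
$$|\mu'_{i,j}-\mu_{i,j}|\le n^{-1/2}+2\Delta\,\mathbf 1\{j\in J\}.$$
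The sum in property 3 is thus at most
$$\frac2n\cdot2n+8\Delta^2\cdot\frac{8n}K\le5.$$

In both cases, $\mathrm{KL}(P_0,P')\le80/3<27$. Let $F$ be the event that the arms of $J$ receive more than $T/2$ pulls. On $F$, the regret for the reference instance is at least $T\Delta/2$. On $F^c$, the regret for $\mu'$ is at least $T\Delta/2$. The two expected regrets therefore sum to at least $e^{-27}T\Delta/4$. ∎

**Proof of Theorem 2.** Take $n=T/C$. Some $i\ge2$ has $E_0[N_i]\le T/(C-1)\le2n$. Lemma 4 applies, with
$$T\Delta=\tfrac18\min\big\{T,\sqrt{CT\,K(T/C)}\big\}.\qquad∎$$

**Proof of Theorem 3.** Write $\mathcal R_1=\mathcal R_1(\pi)$. Theorem 2 with $D_L=D_H=1/(4B)$ gives
$$\mathcal R_1\ge c\sqrt{CT}>0.\tag{12}$$
Choose
$$n=\max\Big\{K_\kappa,\ \frac{192\,\mathcal R_1^2}{C^2K_\kappa}\Big\},\qquad D_L=\frac1{4B\sqrt n},\qquad D_H=\kappa D_L.$$
Then $BD_L\le1/4$, $\ell(n)=B$ and $\ell(n)D_H\sqrt n=\kappa/4$. So $K_\kappa/3\le K(n)\le K_\kappa\le n$. It follows that
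$$\Delta\ge\frac18\sqrt{\frac{K_\kappa}{3n}}\qquad\text{and}\qquad n\Delta\ge\frac{\mathcal R_1}C.$$

The reference instance lies in $\mathcal E_1$, and each pull outside its first cluster costs at least $\Delta$. Hence some $i\ge2$ has
$$E_0[N_i]\le\frac{\mathcal R_1}{(C-1)\Delta}\le2n.$$
Lemma 4 now gives
$$\mathcal R_\kappa(\pi)\ge c\,T\sqrt{K_\kappa/n}\ge c\min\{T,\ CTK_\kappa/\mathcal R_1\}.\qquad∎$$

**Proof of Corollary 1.** Since $\mathcal E_1\subseteq\mathcal E_\kappa$, we have $\mathcal R_1(\pi)\le\mathcal R_\kappa(\pi)$.

(a) By Theorem 3, either $\mathcal R_\kappa(\pi)\ge cT$ or $\mathcal R_\kappa(\pi)^2\ge c\,CTK_\kappa$. This is the lower bound. The upper bound follows from Theorem 1(b) with $A=\sqrt{K_\kappa}$, together with $R(T)\le T$.

(b) Take $b=\mathcal R_1(\pi)/C$. By (3) and $R(T)\le T$,
$$\mathcal R_\kappa(\pi_b)\le\mathcal R_1(\pi)+C+c\min\Big\{T,\frac{CTK_\kappa}{\mathcal R_1(\pi)}\Big\}.$$
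The first term is at most $\mathcal R_\kappa(\pi)$. The second is $O(\mathcal R_\kappa(\pi))$ by (12) and $C\le\sqrt{CT}$. The third is $O(\mathcal R_\kappa(\pi))$ by Theorem 3. ∎

## References

Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

A. Carpentier, C. Rouyer, A. Tsybakov, and A. Akhavan. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938, 2026.

R. Combes and A. Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. In *ICML*, 2014a.

R. Combes and A. Proutiere. Unimodal bandits without smoothness. arXiv:1406.7447, 2014b.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

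H. Hadiji. Polynomial cost of adaptation for X-armed bandits. In *NeurIPS*, 2019.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In *STOC*, 2008.

T. Lattimore. The Pareto regret frontier for bandits. In *NeurIPS*, 2015.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. In *COLT*, 2018.

S. Pandey, D. Chakrabarti, and D. Agarwal. Multi-armed bandit problems with dependent arms. In *ICML*, 2007.

M. Potfer and V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.

W. Réveillard and R. Combes. Multimodal bandits: Regret lower bounds and optimal algorithms. arXiv:2510.25811, 2025.

D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. In *NeurIPS*, 2022.

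J. Y. Yu and S. Mannor. Unimodal bandits. In *ICML*, 2011.

T. Zhao, C. Zhang, and M. Li. Hierarchical unimodal bandits. In *ECML-PKDD*, 2022.

T. Zhao, H. Liu, H. Shi, and J. Li. Fast online learning with Gaussian prior-driven hierarchical unimodal Thompson sampling. arXiv:2602.15972, 2026.
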